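# The Exact Limits of Case-Based Learning of Containment Decision Lists

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jantke's theorem says that the class of all containment decision lists cannot be learned in the limit by incrementally collecting cases. We locate the point at which learning fails: over an alphabet of $q$ letters, the lists with at most $k$ nodes are learnable ***if and only if*** $k\le q$. If similarity is given by weights on cases, exactly $\lceil (k+1)/2\rceil$ learners are needed to cover these lists. With general similarity measures the number needed is still linear in $k$, so no finite team learns all lists.

## 1 Introduction

Jantke [Jan93] distinguished two restrictions on a learner. An **informationally incremental** learner sees only its last hypothesis and the current example. An **operationally incremental** learner is restricted in what it may do with the information it has. His example of the second kind is a case-based learner, which may add only the current case to its case base while adjusting a similarity measure. His main result, Theorem 5 of [Jan93], states that no such learner identifies all containment decision lists. The argument sketched there uses lists of unbounded length with unboundedly many changes of label.

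This paper replaces that statement by an exact one. Let $q\ge2$ be the size of the alphabet.

- The lists with at most $k$ nodes and at most $r$ changes of label are learnable in Jantke's model **if and only if $k\le q$ or $r=0$** (Theorem 2). The negative half holds even for noncomputable learners that are allowed any fixed number of errors.
- If the similarity measure merely assigns weights to cases, then $t$ learners cover the lists with at most $k$ nodes **if and only if $k\le 2t-1$**, whether or not they may look back at earlier data (Theorem 3).
- With general measures, $t$ learners suffice for $k\le q+2t-2$ and fail for $k\ge q+14t+5$. Hence the class of all lists is **not even a finite union of learnable classes** (Theorem 4).

We also correct a point in [Jan93]. With the similarity measures admitted there, the two types of incremental learning coincide on decision lists, and looking back does help (Theorem 1). The intended separation holds for weighted measures, already for lists with two nodes.

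The closest later work on case-based learning is that of Sakakibara, Jantke and Lange [SJL94] and of Globig, Jantke, Lange and Sakakibara [GJLS97]. They study general indexed families under other conventions, with fixed measures or measures having tunable parameters. Beick and Jantke [BJ99] examine particular principles of collecting cases. Related work on iterative learning is recalled in Section 2.3. To our knowledge, none of the bounds above was known.

## 2 Incremental Learning of Formal Languages

This section fixes the background and collects two tools that come from earlier work.

### 2.1 Inductive Inference from Informant

Let $A$ be an alphabet of $q\ge2$ letters, two of which are called $a$ and $b$. Words are nonempty, and a language $L\subseteq A^+$ is identified with its characteristic function. A *case* is a pair $(w,d)\in A^+\times\{0,1\}$. A set or sequence of cases is *consistent* with $L$ if $L(w)=d$ for each of its members. An *informant* for $L$ is an infinite consistent sequence in which every word occurs at least once.

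**Definition 1**

A *learner* is a partial computable map from finite sequences of cases to programs deciding languages. It *converges* on an informant if its hypotheses on all initial segments are defined and are eventually constant. It *learns* $L$ if it converges to a program for $L$ on every informant for $L$ (cf. [Gol67]).

### 2.2 Incremental Inference

**Definition 2**

A learner is *informationally incremental*, or *iterative* (cf. [Wie76]), if each hypothesis is computed from the preceding hypothesis and the current case alone. **INC** is the collection of classes all of whose members are learned by one such learner.

The negative results below use neither the computability of learners nor the decidability of hypotheses.

### 2.3 Classical Results

Every indexed family of recursive languages is learnable from informant by enumeration [Gol67]. The class consisting of all finite sets and the full set is not in **INC** ([OSW86]; see also [KKS20, Section 3]). This already implies Jantke's theorem, though again by means of lists of unbounded length. Lange and Grieser [LG02] showed that the loss of power disappears for indexed families if the learner has an additional memory for one example or may query the history.

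A finite sequence $\rho$ consistent with $L$ *locks* $M$ on $L$ if $M(\rho\tau)=M(\rho)$ for all finite $\tau$ consistent with $L$. The first tool is due to Blum and Blum [BB75].

**Lemma 1**

If $M$ converges on every informant for $L$, then every finite sequence consistent with $L$ extends to one that locks $M$ on $L$.

*Proof:* Otherwise we could alternately force a change of hypothesis and append the next word of $A^+$ with its label. This would produce an informant on which $M$ diverges. ∎

The second tool packages the familiar device of inserting data after a locking sequence. Two successive locking sequences are used in a similar way in [KKS20, Section 3].

**Lemma 2**

Let $M$ be iterative. Let $\rho$ and $\rho'$ be initial segments of a finite sequence $\tau$ that lock $M$ on $L$ and $L'$, respectively. Let $W$ be a finite set of words on each of which $L$ and $L'$ disagree. Suppose that $Z$ and $Z'$ are consistent with $\tau$, that they agree outside $W$, and that $M$ converges on all their informants. Then $M$ has the same final hypothesis on some informant for $Z$ and some informant for $Z'$.

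*Proof:* For $w\in W$, the case $(w,Z(w))$ agrees with $L$ or with $L'$. Accordingly, insert it into $\tau$ directly after $\rho$ or after $\rho'$. No inserted case changes the hypothesis, so the resulting sequence leads to $M(\tau)$. Do the same for $Z'$. Continue both sequences with the same enumeration of the labelled words outside $W$. ∎

## 3 Incremental Learning of Short Containment Decision Lists

### 3.1 Motivation of the Problem

Decision lists go back to Rivest [Riv87], and lists that test for substrings were studied in [SS92]. Their nodes are themselves cases, which makes them a natural test of case-based learning. An impossibility result for the whole class leaves open whether short lists can be learned.

Lemma 2 shows where the danger lies: in targets that differ on only finitely many words, all of which the learner may have skipped. We shall see that for lists with at most $q$ nodes, every such difference shows up in a finite set of cases that a learner can always retain. With $q+1$ nodes this is no longer true.

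### 3.2 Syntax, Semantics, and Structure of the Lists

We write $u\preceq v$ if $u$ is a factor of $v$, that is, a contiguous subword. We then also say that $v$ contains $u$.

**Definition 3**

A *containment decision list* $X$ is a sequence of nodes $(w_1,d_1),\dots,(w_k,d_k)$ from $A^+\times\{0,1\}$ together with a default bit. A word $z$ *reaches* position $i$ if it contains none of $w_1,\dots,w_{i-1}$. It *fires* node $i$ if, in addition, $w_i\preceq z$. In that event $X(z)=d_i$. If $z$ fires no node, $X(z)$ is the default.

Lists are *equivalent* if they define the same language. The empty list with default $0$ is **nil**. For $k,r\in\mathbb N\cup\{\infty\}$, the class $\mathcal{DL}_{k,r}$ consists of the lists with at most $k$ nodes and at most $r$ indices $i$ such that $d_i\ne d_{i+1}$. We put $\mathcal{DL}_k=\mathcal{DL}_{k,\infty}$ and $\mathcal{DL}=\mathcal{DL}_\infty$.

In [Jan93] the default is the opposite of the last label. Deleting trailing nodes whose label equals the default brings a list into that form, unless it accepts $A^+$. Thus our convention only adds a list of length zero for $A^+$, which none of our lower bounds uses.

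Equivalence of lists is decidable, since their languages are effectively regular. A node is *dead* if its word contains the word of an earlier node. Dead nodes can be deleted. Every other node $(w,d)$ is fired by $w$, and hence satisfies $X(w)=d$.

**Definition 4**

The *kernel* $K(X)$ is the set of cases $(w,X(w))$ such that no proper factor $v$ of $w$ has $X(v)=X(w)$.

Every word contains a kernel word with the same label, and every letter occurs in the kernel. Moreover,

$$\text{every kernel word is a letter or the word of a node.}\tag{1}$$

Indeed, if $w$ fires node $i$, then so does $w_i$. If $w$ fires no node, then neither do its letters. In particular, $K(X)$ is finite and computable from $X$.

For a finite set $S$ of words, let $\mathrm{Av}(S)$ be the set of words containing no member of $S$. Part (b) of the next lemma is an irreducibility statement in the sense of symbolic dynamics; see [CMRW24] for a study of a single forbidden word. We give a direct proof.

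**Lemma 3**

(a) If $|S|\le q-1$, every $u\in\mathrm{Av}(S)$ is contained in infinitely many words of $\mathrm{Av}(S)$.

(b) If $|S|\le q-2$ and $u,v\in\mathrm{Av}(S)$, infinitely many words of $\mathrm{Av}(S)$ contain both $u$ and $v$.

*Proof:* For (a), append to $u$ any power of a letter that ends no word of $S$.

For (b), it suffices by (a) to find one word. Let $E$ be the set of letters that end no word of $S$, and $B$ the set of letters that begin no word of $S$. Both have at least two elements. Let $N\ge1$ bound the lengths in $S$. Choose $x\in E^N$ and $y\in B^N$ uniformly and independently.

An occurrence of $s\in S$ in $uxyv$ cannot end in $u$ or $x$, and cannot begin in $y$ or $v$. It therefore crosses the boundary between $x$ and $y$. Since $|s|\le N$, it lies within $xy$. In particular, $s$ has length $l\ge2$ and ends in a letter of $B$. The probability that a given such $s$ occurs is at most

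$$\sum_{i=1}^{l-1}|E|^{-i}|B|^{-(l-i)}\le\frac{(l-1)\,2^{-(l-2)}}{|E||B|}\le\frac1{|E||B|}.$$

Each letter outside $E\cup B$ ends some word of $S$. Hence the number of words of $S$ that end in a letter of $B$ is at most

$$|S|-(q-|E\cup B|)\le |E|+|B|-2<|E||B|.$$

By the union bound, $uxyv\in\mathrm{Av}(S)$ for some choice of $x$ and $y$. ∎

The following lemma is the core of the positive result.

**Lemma 4**

Let $X$ and $X'$ both belong to $\mathcal{DL}_q$, or both to $\mathcal{DL}_{\infty,0}$. If $K(X)=K(X')$ and the lists disagree on only finitely many words, then they are equivalent.

*Proof:* Delete all dead nodes, and suppose that $X(z)\ne X'(z)$. Then $z$ contains both a positive and a negative word of the common kernel. So neither list is constant on the factors of $z$, and $z$ fires a node in each list.

If neither list has a change of label, the lists disagree on every word containing $z$, a contradiction.

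Now let $X,X'\in\mathcal{DL}_q$, with nodes $(w_i,d_i)$ and $(w'_j,d'_j)$. Put

$$F_i=\mathrm{Av}(\{w_1,\dots,w_i\}),\qquad F'_j=\mathrm{Av}(\{w'_1,\dots,w'_j\}).$$

These sets are closed under taking factors. Since no node is dead, $w_{i+1}\in F_i$ and $w'_{j+1}\in F'_j$. Let $z$ fire node $I+1$ of $X$ and node $J+1$ of $X'$, so that $I,J\le q-1$. We have

$$F_I\not\subseteq F'_J\quad\text{and}\quad F'_J\not\subseteq F_I.\tag{2}$$

Otherwise Lemma 3(a) would give infinitely many words in $F_I\cap F'_J$ containing $z$, and all of them would fire the same two nodes as $z$.

Choose $i\le I$ and $j\le J$ with $F_i=F'_j$ and $i+j$ maximal. This is possible because $F_0=F'_0$. By (2), $i<I$ and $j<J$. Thus $i\le q-2$, and by Lemma 3(b) infinitely many words of $F_i$ contain both $w_{i+1}$ and $w'_{j+1}$. It follows that $d_{i+1}=d'_{j+1}$. Call this label $d$. By symmetry we may assume

$$X(z)=1-d,\qquad X'(z)=d.$$

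Let $i'>i$ be least with $d_{i'+1}=1-d$. Then $i'\le I$.

The labels $d'_{j+1},\dots,d'_{J+1}$ are not all equal to $d$. If they were, each of the infinitely many words of $F_I\subseteq F'_j$ containing $z$ would receive $1-d$ from $X$ and $d$ from $X'$. Let $j'>j$ be least with $d'_{j'+1}=1-d$. Since $d'_{J+1}=d$, we have $j'<J$, and so $j'\le q-2$.

We claim that $F'_{j'}\subseteq F_{i'}$. Suppose that $w_l\in F'_{j'}$ for some $l$ with $i<l\le i'$. By Lemma 3(b), infinitely many words of $F'_{j'}$ contain both $w_l$ and $w'_{j'+1}$. The list $X'$ labels them $1-d$. They lie in $F_i$ and contain $w_l$, so $X$ labels them $d$. This is impossible. Hence none of $w_{i+1},\dots,w_{i'}$ lies in $F'_{j'}$. As $F'_{j'}$ is closed under factors and is contained in $F_i$, the claim follows.

The claim and (2) give $i'<I$, so $i'\le q-2$. The argument of the preceding paragraph now applies with the lists exchanged, and gives $F_{i'}\subseteq F'_{j'}$. Thus $F_{i'}=F'_{j'}$, contrary to the maximality of $i+j$. ∎

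### 3.3 Case-Based Learning of the Lists

The next two definitions restate Definitions 8–10 of [Jan93].

**Definition 5**

$\Sigma$ is the set of computable maps $\sigma:A^+\times A^+\to[0,1]\cap\mathbb Q$ such that $\sigma(v,z)>0$ exactly when $v\preceq z$. For a finite set $CB$ of cases, $z\in L(CB,\sigma)$ if and only if some $(w,1)\in CB$ satisfies

$$\sigma(w,z)>0\quad\text{and}\quad\sigma(w,z)>\sigma(v,z)\ \text{ for all }(v,0)\in CB.$$

**Definition 6**

A *case-based learner* consists of computable procedures $M_1,M_2$ and an initial measure $\sigma_0\in\Sigma$. On an informant $c_1,c_2,\dots$ it starts from $CB_0=\emptyset$ and computes

$$CB_{n+1}=M_1(CB_n,c_{n+1}),\qquad \sigma_{n+1}=M_2(\sigma_n,c_{n+1})\in\Sigma,$$

subject to

$$CB_n\subseteq CB_{n+1}\subseteq CB_n\cup\{c_{n+1}\}.\tag{3}$$

It learns $X$ if, on every informant for $X$, the pairs $(CB_n,\sigma_n)$ are eventually constant and the final pair defines the language of $X$. **CBL** is the collection of classes learnable in this way.

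A learner *with look-back* may use all of $c_1,\dots,c_{n+1}$ in both procedures, but must still obey (3).

Measures are given by programs, and convergence is understood as in Definition 1. A case-based learner is therefore an iterative learner with hypotheses $(CB_n,\sigma_n)$. A program for $\sigma_n$ may carry finite parameters, such as a copy of $CB_n$. In particular, any computable assignment of measures to case bases can be implemented by $M_2$.

For a decidable language $H$, define $\sigma_H\in\Sigma$ by

$$\sigma_H(v,z)=\begin{cases}1&\text{if }v\preceq z\text{ and }H(v)=H(z),\\ 1/2&\text{if }v\preceq z\text{ and }H(v)\ne H(z),\\ 0&\text{otherwise.}\end{cases}$$

**Lemma 5**

If $CB$ is consistent with a list $X$ and contains $K(X)$, then $L(CB,\sigma_X)$ is the language of $X$.

*Proof:* Every word $z$ contains a kernel word with label $X(z)$, whose similarity to $z$ is $1$. Stored cases with the other label have similarity at most $1/2$. ∎

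**Theorem 1**

A subclass of $\mathcal{DL}$ belongs to **CBL** if and only if it belongs to **INC**. With look-back, a case-based learner can learn all of $\mathcal{DL}$.

*Proof:* One implication was noted above. For the other, let $M_1$ store $(z,d)$ unless it already has a case $(v,d)$ with $v\preceq z$. Every kernel case of the target gets stored, and after that nothing is added. Let $M_2$ simulate the given iterative learner, keeping its current hypothesis $H$ as a parameter, and output $\sigma_H$. Lemma 5 applies in the limit.

With look-back, use the same $M_1$ and let $H$ be the first list consistent with all data seen. ∎

Thus the remark in [Jan93] that looking back would not help is incorrect for $\Sigma$. In fact, the family used in the proof sketch there,

$$[(ba^{k_1}b,1),(ab^{k_1}a,0),\dots,(ba^{k_n}b,1),(ab^{k_n}a,0)],\qquad 1\le k_1<\dots<k_n,$$

with default $1$, belongs to **CBL**. Distinct members disagree on infinitely many words $ab^ka^p$. So the family is learned by the iterative learner that moves to the next member of an enumeration whenever it makes an error. A different family is needed for the lower bound in our main theorem.

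**Theorem 2**

For all $k,r\in\mathbb N\cup\{\infty\}$,

$$\mathcal{DL}_{k,r}\in\mathbf{CBL}\quad\textbf{if and only if}\quad k\le q\ \text{ or }\ r=0.$$

More precisely:

(a) If $k\le q$ or $r=0$, there is a case-based learner for $\mathcal{DL}_{k,r}$. For $k\le q$ and a fixed alphabet, its update time is polynomial in the size of the case base and the current case.

(b) For no $e\in\mathbb N$ does an iterative learner, computable or not, converge on all informants for members of $\mathcal{DL}_{q+1,1}$ to hypotheses with at most $e$ errors.

(c) One case-based learner converges on all informants for members of $\mathcal{DL}$ to hypotheses with finitely many errors.

Learning with errors is understood as in [CS83]. The learner below stores the cases that it misclassifies, a rule taken from Hart [Har68] and from the algorithm IB2 of [AKA91].

*Proof of (a) and (c):* For the moment let $k$ and $r$ be arbitrary. Say that $Y\in\mathcal{DL}_{k,r}$ *fits* $CB$ if

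1. $Y$ is consistent with $CB$,
2. $K(Y)\subseteq CB$, and
3. the node words of $Y$ are pairwise distinct factors of words in $CB$.

Only finitely many lists satisfy the third condition. Order lists by the total length of their node words, breaking ties lexicographically. Let $H(CB)$ be the first list that fits $CB$, if there is one.

The learner stores the current case exactly when $H(CB)$ is undefined or misclassifies it. Its measure is $\sigma_{H(CB)}$, or $\sigma_{\mathbf{nil}}$ when $H(CB)$ is undefined. Fix an informant for some $X\in\mathcal{DL}_{k,r}$.

*The kernel is collected.* Suppose that $(z,d)\in K(X)$ is presented and $H(CB)$ classifies it correctly. Then there is a case $(v,d)\in K(H(CB))\subseteq CB$ with $v\preceq z$. By the definition of $K(X)$, we have $v=z$, so the case is already stored. In every other situation it is stored now. Hence $K(X)\subseteq CB$ from some time on.

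*The learner converges.* After that time, let $R$ be the set of factors of the currently stored words. It includes all letters. Obtain $X^-$ from $X$ by deleting the dead nodes and the nodes whose words are outside $R$. The lists $X^-$ and $X$ agree on $R$. By (1), all kernel words of $X^-$ lie in $R$, and so do their factors. Therefore $K(X^-)\subseteq K(X)\subseteq CB$. Deleting nodes does not increase the number of label changes, so $X^-$ fits $CB$.

Thus $H(CB)$ is defined, and its total length is at most that of $X$. There are finitely many such lists, and each further stored case excludes one of them forever. So the case base reaches a final value $CB^*$. Put $H=H(CB^*)$. By Lemma 5, the final pair defines the language of $H$.

*The limit is correct.* The list $H$ classifies every case presented after convergence correctly. It therefore disagrees with $X$ on only finitely many words. Taking $k=r=\infty$ proves (c).

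If a list is consistent with $CB^*$ and its kernel lies in $CB^*$, then its kernel equals

$$\{(z,d)\in CB^*:\ \text{there is no }(v,d)\in CB^*\text{ with }v\text{ a proper factor of }z\}.$$

This applies to both $H$ and $X$, so $K(H)=K(X)$. If $k\le q$ or $r=0$, Lemma 4 shows that $H$ and $X$ are equivalent.

Finally, let $k\le q$ and let the stored words have total length $N$. Then $O(N^{2q})$ lists satisfy condition 3, and by (1) each can be tested in polynomial time. This proves (a).

*Proof of (b):* Suppose that $M$ is such a learner. Let $T$ be the sequence of the $q-1$ nodes $(c,0)$ with $c\in A\setminus\{a\}$. All lists in this proof have default $0$.

By Lemma 1, choose $\rho$ locking $M$ on **nil**. Let $j\ge1$ exceed the lengths of all words in $\rho$. The list

$$Y=[T,(a^j,1)]$$

accepts $\{a^n:n\ge j\}$ and is consistent with $\rho$. Extend $\rho$ to a sequence $\rho'$ locking $M$ on $Y$.

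Let $m>j$ exceed the lengths of all words in $\rho'$. For $p\ge m$, the list

$$Z_p=[T,(a^p,0),(a^j,1)]\in\mathcal{DL}_{q+1,1}$$

accepts $\{a^n:j\le n<p\}$ and is consistent with $\rho'$. The lists $Z_m$ and $Z_{m+2e+1}$ disagree exactly on $W=\{a^m,\dots,a^{m+2e}\}$. The lists **nil** and $Y$ disagree on every word of $W$.

By Lemma 2, one final hypothesis has at most $e$ errors for each of $Z_m$ and $Z_{m+2e+1}$. This is impossible, since $|W|=2e+1$.

If $k>q$ and $r\ge1$, then $\mathcal{DL}_{k,r}$ contains $\mathcal{DL}_{q+1,1}$. So (a) and (b) give the stated equivalence. ∎

### 3.4 Learning with Weighted Cases

A measure in $\Sigma$ can carry a whole hypothesis. To limit this, one may let the learner tune parameters only, as proposed in [SJL94]. We use the standard device of weighting cases.

**Definition 7**

A measure $\sigma\in\Sigma$ is *weighted* if there is a map $g:A^+\to(0,1]$ with $\sigma(v,z)=g(v)$ whenever $v\preceq z$. A *weighted learner* is a case-based learner using only such measures. A team of learners *covers* a class if each member of the class is learned by at least one of them (cf. [Smi82]).

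Let $\ell(X)$ be the least number of nodes in a list equivalent to $X$. The next proof uses a limit-point argument of the kind familiar from [Aps94].

**Lemma 6**

For every $k\in\mathbb N$, one weighted learner learns all lists $X$ with $\ell(X)\in\{k,k+1\}$.

*Proof:* We may assume that the target $X$ has exactly $\ell(X)$ nodes. In particular, none is dead.

*Preparation.* Let $P$ be a finite set of cases. Deleting nodes whose words are not factors of words in $P$ preserves consistency with $P$. So it is decidable whether some list with fewer than $h$ nodes is consistent with $P$. If none is, then the consistent lists with $h$ nodes form a finite set that can be computed.

Let $P_n$ be the set of all correct cases for $X$ of length at most $n$. We claim that for large $n$,

$$\begin{gathered}\text{no list with fewer than $k$ nodes is consistent with $P_n$, and}\\ \text{all lists with $k$ nodes consistent with $P_n$ are equivalent.}\end{gathered}\tag{4}$$

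Suppose that for every $n$ some list with fewer than $k$ nodes were consistent with $P_n$. Pass to a subsequence in which the number of nodes, the labels and the default are constant, and in which the word at each position is either constant or of length tending to infinity. Deleting the positions of the second kind gives a list equivalent to $X$, contrary to $\ell(X)\ge k$.

So the first condition eventually holds. Then only finitely many lists with $k$ nodes remain, and those not equivalent to $X$ are eventually refuted. This proves the claim.

Let $n\ge1$ be least such that (4) holds. Let $Y$ be the first list with $k$ nodes consistent with $P_n$, if there is one.

*The learner.* There are three modes.

1. As long as $P_n\not\subseteq CB$, store every case and conjecture **nil**. The end of this mode can be recognized from $CB$, by testing (4) for each length up to which all words are stored. Afterwards $n$ and $Y$ can be computed from $CB$.

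2. If mode 1 has ended, and $Y$ exists and is consistent with $CB$, conjecture $Y$. Store a case only if $Y$ misclassifies it.

3. Otherwise no list with at most $k$ nodes is consistent with $CB$. Compute the finite set $V$ of consistent lists with $k+1$ nodes. Let $N(CB)$ be the least $N\ge n$, if any, such that
   - all node words of lists in $V$ have length at most $N$,
   - any two inequivalent lists in $V$ disagree on a word of length at most $N$, and
   - all words of length exactly $N$ are stored.

   Store the current case if $N(CB)$ is undefined or its word has length at most $N(CB)$. Conjecture the first list in $V$ that agrees with $Y$ on all unstored words of length at most $N(CB)$. If $Y$ does not exist, omit this requirement. If $N(CB)$ is undefined or there is no such list, conjecture **nil**.

The learner outputs the first weighted measure for which $L(CB,\sigma)$ is the conjectured language, and constant weights if there is none. This is effective: only the relative order of the weights on $CB$ matters, and each order yields an effectively regular language. All decisions depend only on $CB$ and the current case.

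*Convergence.* If $\ell(X)=k$, the learner stays in mode 2 with a correct conjecture and stores nothing more.

If $\ell(X)=k+1$, it enters mode 3 and remains there, with $X\in V$. Only finitely many cases were skipped before, so $N(CB)$ eventually becomes defined. From then on it cannot increase, because $CB$ grows and $V$ shrinks. Hence the case base reaches a final value $CB^*$. Put $N=N(CB^*)$.

A word of length at most $N$ that is never stored must have been skipped in mode 2. Therefore

$$X(z)=Y(z)\quad\text{for every unstored $z$ with }|z|\le N,\tag{5}$$

and there are no such words if $Y$ does not exist. So the final conjecture is a member of $V$ that agrees with $X$ on all words of length at most $N$. By the choice of $N$, it is equivalent to $X$.

*Existence of weights.* It suffices to find a list equivalent to $X$ whose nodes all belong to the final case base. To see this, append to such a list the stored cases $(c,X(c))$ for $c\in A$, and delete dead nodes. The language is unchanged, since a word that fired no node has the same label as its letters. Now every word fires a node. Give the nodes strictly decreasing weights, and all other words a smaller weight. The resulting measure defines the language of $X$.

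If all node words of $X$ have length at most $n$, then $X$ itself is such a list. Otherwise (4) shows that $X$ has $k+1$ nodes, that exactly one node $(x,d)$ has $|x|>n$, and that deleting this node leaves a list equivalent to $Y$. Form $X^+$ by replacing $(x,d)$ with all cases $(y,d)\in CB^*$ such that $x\preceq y$. All nodes of $X^+$ are stored.

The replacement can affect only words $z$ that reach this position and contain $x$. Such a word has $X(z)=d$, and there are three possibilities.

- If $|z|\ge N$, then $z$ has a factor $y$ of length $N$ containing $x$. This factor reaches the position too, so it is stored with label $d$. Hence $X^+(z)=d$.
- If $|z|<N$ and $z$ is stored, then $(z,d)$ is one of the new nodes. Hence $X^+(z)=d$.
- If $|z|<N$ and $z$ is unstored, then either it fires a new node or it receives the label $Y(z)$. By (5), the result is $d$ in both events.

Thus $X^+$ is equivalent to $X$. ∎

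**Theorem 3**

For $k\in\mathbb N$ and $t\ge1$, a team of $t$ weighted learners can cover $\mathcal{DL}_k$ if and only if $k\le2t-1$. The same holds for weighted learners with look-back.

*Proof:* For sufficiency, apply Lemma 6 to $0,2,\dots,2t-2$.

For necessity, suppose that $t$ weighted learners with look-back cover $\mathcal{DL}_{2t}$. We construct lists $X_0,\dots,X_{2t}$ and sequences $\rho_0,\dots,\rho_{2t}$, each sequence extending its predecessor. Start with $X_0=\mathbf{nil}$ and $m_0=1$.

Given $X_j$, select a learner that learns it, and use Lemma 1 to choose $\rho_j$ locking that learner on $X_j$. Let $m_{j+1}>m_j$ exceed the lengths of all words in $\rho_j$. Obtain $X_{j+1}$ by putting the node $(a^{m_{j+1}},(j+1)\bmod2)$ in front of $X_j$. Each $\rho_j$ is consistent with all later lists.

Some learner is selected three times, and hence for indices $i$ and $j\ge i+2$. Put $m=m_{i+2}$ and $d=i\bmod2$. Then

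$$X_i(a^m)=X_j(a^m)=d,\qquad X_j(a^{m-1})=1-d.$$

Present $\rho_i$, then $(a^m,d)$, and then all words other than $a^m$, labelled by $X_j$. This is an informant for $X_j$. The learner does not store $(a^m,d)$ when it appears, because $\rho_i$ locks it on $X_i$. By (3), it cannot store this case at any other time.

So $a^m$ and $a^{m-1}$ contain the same stored words, and every weighted measure classifies them alike. The learner fails on $X_j$, a contradiction. ∎

Theorems 2 and 3 give the separation sought in [Jan93]. The class $\mathcal{DL}_2$ has an informationally incremental learner, but it has no weighted learner, even one with access to the entire history.

### 3.5 Learning by Teams

We return to arbitrary measures in $\Sigma$.

**Theorem 4**

Let $t\ge1$.

(a) If $k\le q+2t-2$, then $t$ case-based learners can cover $\mathcal{DL}_k$.

(b) If $k\ge q+14t+5$, then no $t$ iterative learners cover $\mathcal{DL}_k$.

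In particular, $\mathcal{DL}$ is not a finite union of classes in **CBL**.

*Proof:* For (a), use Theorem 2 for $\mathcal{DL}_q$, and Lemma 6 for the $t-1$ values $q+1,q+3,\dots,q+2t-3$.

For (b), let $T$ now consist of the $q-2$ nodes $(c,0)$ with $c\in A\setminus\{a,b\}$. All lists below begin with $T$ and have default $0$.

For such a list $Y$ and a word $x\in\{a,b\}^+$ with $Y(x)=d$, define $Y^x$ by inserting

$$(xa,d),\ (xb,d),\ (ax,d),\ (bx,d),\ (x,1-d)$$

directly before the node fired by $x$, or at the end if there is none. A word that reaches this position and contains $x$ had label $d$ under $Y$, and it uses only the letters $a$ and $b$. Unless it equals $x$, it fires one of the first four new nodes. Hence $Y^x$ and $Y$ disagree exactly on $x$.

Suppose that $t$ iterative learners cover $\mathcal{DL}_k$. Start with $X_0=[T]$ and the empty sequence $\rho_0$. At each stage $s=1,\dots,2t+1$ we shall define a list $X_s$ with $q-2+7s\le k$ nodes, select a learner, and extend $\rho_{s-1}$ to a sequence $\rho_s$ locking that learner on $X_s$. No learner will be selected more than twice, which is a contradiction.

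At stage $s$, let $m\ge1$ exceed the lengths of all words in $\rho_{s-1}$ and in $X_{s-1}$. Put

$$u_{s,0}=ba^mb,\qquad u_{s,1}=ba^{m+1}b.$$

Obtain $Y_s$ from $X_{s-1}$ by inserting $(u_{s,0},0),(u_{s,1},1)$ directly after $T$. This list is consistent with $\rho_{s-1}$. We shall take $X_s=Y_s^{x_s}$ for a suitable word $x_s$.

So far, each learner has been selected at most twice. We can therefore choose bits $e_1,\dots,e_{s-1}$ such that $e_i\ne e_j$ whenever $i\neq j$ and the same learner was selected at stages $i$ and $j$. Consider the words

$$z_p=u_{1,e_1}u_{2,e_2}\cdots u_{s-1,e_{s-1}}\,b^p$$

for $t+1$ positive values of $p$, taken so large that these words neither occur in $\rho_{s-1}$ nor equal any of $x_1,\dots,x_{s-1}$. The runs of $a$ in the words $u_{j,e}$ have pairwise different lengths. So $z_p$ contains $u_{j,e_j}$ but not $u_{j,1-e_j}$, and

$$X_j(z_p)=Y_j(z_p)=e_j\qquad(1\le j<s).\tag{6}$$

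The $t+1$ lists $Y_s^{z_p}$ belong to $\mathcal{DL}_k$ and are consistent with $\rho_{s-1}$. Some learner $M$ learns two of them. These two disagree exactly on a set $W=\{z_p,z_{p'}\}$.

If $M$ had been selected at two earlier stages $i$ and $j$, then by (6) the lists $X_i$ and $X_j$ would disagree on both words of $W$. Lemma 2, applied to $\rho_i$, $\rho_j$ and $\tau=\rho_{s-1}$, would give $M$ the same final hypothesis for two different languages that it learns. So $M$ has been selected at most once.

Select $M$, put $x_s=z_p$, and obtain $\rho_s$ from Lemma 1. This completes the stage, and with it the proof. ∎

## 4 Conclusions

Case-based learning of containment decision lists breaks down exactly when the number of nodes exceeds the number of letters and a change of label is allowed. Below this threshold, a list is determined by its kernel and its values on all sufficiently long words, and storing misclassified cases is enough. Above it, no fixed allowance of errors restores learnability.

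The distinction between informationally and operationally incremental learning depends on the similarity measures admitted. It vanishes on decision lists for the full class $\Sigma$, whereas for weighted measures it appears at two nodes.

For weighted measures, the number of learners needed for $\mathcal{DL}_k$ is exactly $\lceil(k+1)/2\rceil$. For general measures we have determined exactly when one learner suffices, but the growth of the required team size only up to a constant factor. Its exact value remains open.
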